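# Finding a Few Options that Speed Up Planning for Every Goal

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask how far a fixed number of options, chosen before the goal is known, can reduce the number of value-iteration passes. Consider a deterministic MDP with reversible moves, $n$ states and effective horizon $H$. We show that two options always reduce the number of passes from $O(H)$ to $H^{1/3}n^{o(1)}$, for all goals simultaneously. The exponent $1/3$ is optimal, and one option may save only a constant factor. For $k$ deterministic options the optimal exponent is $1/k$. Our algorithm rests on a graph theorem of independent interest: every undirected graph can be partitioned into paths so that any two vertices are joined by a nearly shortest route using $n^{o(1)}$ edges outside those paths.

## 1. Introduction

Options (Sutton et al., 1999) let a planner take many steps of a Markov Decision Process (MDP) in one backup. Jinnai et al. (2019) measured a set of options by the number of passes that value iteration (VI) needs with it, and showed that finding the best set is NP-hard.

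They observed that a single option can hold many unrelated behaviors in different parts of the state space. For this reason they concentrated on *point options*, which join one state to one other. For a single task, unrestricted options are indeed uninteresting, since one of them can be the optimal policy. Jinnai et al. also defined a multi-task problem, where that objection disappears. They proved it NP-hard, but did not study how good its solutions are.

We ask how much planning a few unrestricted options can hold: *if $k$ options must serve every goal, what speedup can they guarantee?* The difficulty is that an option has one policy at each state, while routes to different goals cross and diverge everywhere.

Let $H=1/(1-\gamma)$, and fix $k$ and a small accuracy $\epsilon$. Without options, VI needs $O(H)$ passes. For deterministic environments in which every move can be undone, we show that:

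1. one option can leave $\Omega(H)$ passes;
2. two options always achieve $H^{1/3}n^{o(1)}$ passes, and $\Omega(H^{1/3})$ can be necessary;
3. $k$ deterministic options always achieve $H^{1/k}n^{o(1)}$ passes, and $\Omega(H^{1/k})$ can be necessary;
4. $k\ge3$ arbitrary options always achieve $H^{1/(k+1)}n^{o(1)}$ passes, and $\Omega(H^{1/(2k-1)})$ can be necessary.

The lower bounds hold with $n=O(H^2)$, so the exponents in the first three statements are exact. The fourth leaves a gap. In particular, random termination makes two options polynomially more powerful, even though the environment is deterministic.

Finally, we show that reversibility cannot be dropped. Without it, no fixed number of options guarantees a speedup greater than two.

## 2. Background

### 2.1. Markov Decision Processes and Goals

An *environment* is a directed graph $G$ on $n$ states. An action moves the agent deterministically along an outgoing edge. The environment is *reversible* if $G$ is undirected and connected, as in a grid world with any arrangement of walls. We write $d(s,t)$ for distance in $G$.

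> **Definition 1** (Goal task). *For a state $g$ and a discount $\gamma\in(0,1)$, the MDP $M_g$ makes $g$ absorbing, pays $1$ for the step that enters $g$, and pays $0$ otherwise.*

Thus $V^*(s)=\gamma^{d(s,g)-1}$ for $s\ne g$.

### 2.2. Options and Value Iteration

> **Definition 2** (Option). *An option consists of an initiation set, a stationary policy $\pi$, and a termination probability $\beta(s)$ for each state. It is **deterministic** if $\pi$ is deterministic and $\beta$ takes values in $\{0,1\}$.*

A *call* is one execution of an option or of a primitive action. A call of an option takes at least one step, and after each step it ends with probability $\beta$ of the new state. In $M_g$, a call that enters $g$ collects the reward and ends.

Following Jinnai et al., we run VI over the primitive actions and a set $\mathcal O$ of options, using exact option models. We start from $V_0=0$ and set

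$$V_{\ell+1}(s)=\max_o\ \mathbb E\big[\text{discounted reward during the call}+\gamma^{\tau}V_\ell(s')\big],$$

where the call of $o$ from $s$ lasts $\tau$ steps and ends at $s'$.

An *$\ell$-plan* is an adaptive strategy that makes at most $\ell$ calls. By induction, $V_\ell(s)$ is the largest expected discounted reward of an $\ell$-plan from $s$. Hence $V_\ell\le V^*$, and $V_\ell$ is nondecreasing in both $\ell$ and $\mathcal O$.

> **Definition 3** ($L_\epsilon(\mathcal O)$). *The all-goal planning time $L_\epsilon(\mathcal O)$ is the least $\ell$ such that $V^*(s)-V_\ell(s)<\epsilon$ for every state $s$ in every task $M_g$.*

An upper bound on $L_\epsilon$ also bounds the multi-task objective of Jinnai et al. under every distribution of goals.

## 3. Complexity Results

We begin with what no choice of options can do.

**Theorem 1.** *Let $H\ge10$ be an integer and $\epsilon\le10^{-3}$. There is a reversible environment with $O(H^2)$ states in which, for every $k\ge1$:*

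1. *any $k$ deterministic options have $L_\epsilon>H^{1/k}/40$;*
2. *any $k$ options have $L_\epsilon>H^{1/(2k-1)}/20$.*

*Proof.* See Appendix A. ∎

The environment is a comb. Traveling its spine in both directions occupies two options, which must terminate rarely and so cannot find a particular tooth. Part 2 allows both random policies and random termination.

### 3.1. Variations of the Problem

We next consider environments whose moves cannot be undone.

**Theorem 2.** *For all integers $k\ge1$ and $H\ge2$ there is an environment with $O(k^4H^3)$ states such that, for $\epsilon\le1/6$, we have $L_\epsilon(\emptyset)\le H$ while any $k$ options have $L_\epsilon\ge H/2$.*

*Proof.* We use a layered graph in the style of Hesse (2003). Let $M=4k^2H+1$. The states are $(i,x,y)$ with $0\le i\le H$ and $x,y\in\mathbb Z_M$. For $i<H$, action $a\in\{1,\dots,2k\}$ leads to $(i+1,x+a,y+a^2)$. States in the last layer only loop. All finite distances are at most $H$, so $L_\epsilon(\emptyset)\le H$.

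Choose $x,y,a$ uniformly, start at $(0,x,y)$, and take the goal $(H,x+Ha,y+Ha^2)$. If actions $a_1,\dots,a_H$ reach it, then $\sum a_i=Ha$ and $\sum a_i^2=Ha^2$ as integers, because all these numbers lie in $[1,M-1]$. Hence $\sum(a_i-a)^2=0$, and the route is unique.

Call a non-goal state on this route *unserved* if no option plays $a$ there with probability above $1/2$. At any state, at most $k$ actions are played with such probability. The $i$-th state of the route is independent of $a$, so it is unserved with probability at least $1/2$. Fix a route with at least $H/2$ unserved states.

If $\ell<H/2$, an $\ell$-plan can reach the goal only if an option acts at an unserved state. The first time this happens, the agent leaves the route with probability at least $1/2$. So the error at the start is at least $\gamma^{H-1}/2\ge1/(2e)>1/6$. ∎

Two simpler observations further limit what a positive result can say.

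**A few point options give only a constant factor.** Take a corridor of $H+1$ states with the goal at one end, and $k$ point options. A state farther than $\ell$ from the goal and from all initiation states has $V_\ell=0$. For $\epsilon\le1/e$, convergence therefore requires $(k+1)(2\ell+1)>H$.

**Some dependence on $n$ is necessary.** In a complete binary tree of depth $H$, let $\Sigma_\ell$ be the maximum over $s$ of the sum of $V_\ell(s)$ over all goals. Bounding the maximum over calls by their sum gives $\Sigma_\ell\le(k+3)(H+\Sigma_{\ell-1})$. Convergence requires $\Sigma_\ell\ge2^H(1/e-\epsilon)$. For fixed $k$ and $\epsilon\le1/6$, this forces $\ell=\Omega(H)$.

In summary, *a general speedup from a few options needs large initiation sets, a structural assumption such as reversibility, and a horizon well above $\log n$.*

## 4. Algorithms

We give two algorithms. LANES partitions the states into paths, and LANE-OPTIONS builds options that run along all these paths at once.

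### 4.1. LANES

We allow edge lengths in this subsection, since the result is of interest for weighted graphs.

> **Definition 4** (Lane system). *A $(\delta,B)$-lane system is a partition of the vertices into simple paths, called **lanes**, with the following property. Any $s$ and $t$ are joined by a walk of length at most $(1+\delta)d(s,t)$ made of at most $B$ pieces, each a single edge or a subpath of a lane.*

The outline of LANES is as follows.

1. At each distance scale, place well-separated *hubs* where balls grow slowly. Attach each vertex to a nearby hub by a *spoke*.
2. Join nearby hubs of the same scale by shortest paths, called *roads*.
3. Route the long spokes through the shorter scales, merging routes to the same hub into a tree. Turn the heavy spokes of these trees into roads too.
4. Give each vertex to a road of largest scale through it. The resulting fragments are the lanes.

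Slow growth ensures that a road meets few roads of equal or larger scale, so step 4 cuts it into few fragments.

**Theorem 3.** *Fix a constant $c$. Let $G$ be a connected undirected graph with $n\ge2$ vertices and edge lengths in $[1,n^c]$, and let $0<\delta\le1/2$. In deterministic polynomial time, LANES returns a $(\delta,B)$-lane system with*

$$B=2^{O\left(\sqrt{\log n\,\cdot\,\log((\log n)/\delta)}\right)}.$$

*Proof.* See Appendix B. ∎

The lanes form a forest, which we can extend to a spanning tree.

**Corollary 1.** *Such a graph has a spanning tree for which every pair of vertices is joined by a $(1+\delta)$-approximate shortest path with at most $B$ non-tree edges. Hence the distances of any $p$ pairs are preserved within $1+\delta$ by a subgraph with at most $n-1+pB$ edges.*

### 4.2. LANE-OPTIONS

Number the states of each lane $0,1,2,\dots$. Lanes are disjoint, so "move forward in the current lane" is a single Markov policy, and so is "move backward." For integers $b$ and $w$ chosen in Appendix C, the algorithm proceeds as follows.

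1. Compute a lane system.
2. Create two *coarse* options, one moving forward and one backward. In the deterministic version they terminate at multiples of $w$. In the randomized version they terminate with probability $1/w$ at every state.
3. For $j=1,\dots,k-2$, create a *fine* option that moves forward and terminates at multiples of $b^j$.

Every option also terminates when it runs out of lane, and can be initiated wherever it has a move.

*Example.* Suppose that two options must carry the agent to an exit about $H$ steps along a lane. If they stop at multiples of $w$, the trip takes about $H/w$ calls followed by up to $w$ primitive moves, for a total of order $\sqrt H$ at best. If they stop at random, the agent can instead pass back and forth over the exit until it happens to stop within $u$ steps of it. This takes about $w/u$ attempts. The total is of order $H/w+w/u+u$, which can be made $O(H^{1/3})$.

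**Theorem 4.** *Fix $\epsilon>0$. For every reversible environment, every $\gamma$ and every $k\ge2$, LANE-OPTIONS has the following properties, where $F=2^{O(\sqrt{\log n\log\log n})}$.*

1. *It runs in polynomial time, and its $k$ options add $O(kn)$ arithmetic operations to a pass of VI.*
2. *The deterministic version has $L_\epsilon\le kFH^{1/k}$.*
3. *The randomized version has $L_\epsilon\le kFH^{1/(k+1)}$.*

*Proof.* See Appendix C. ∎

## 5. Related Work

The guarantees of Jinnai et al. (2019) compare point options for one known goal with the best such options. Eigenoptions (Machado et al., 2017) are independent of the goal, but come with no bound on planning time. Mann et al. (2015) bound the convergence of approximate VI in terms of properties of given options. Silver and Ciosek (2012) reduce the number of iterations by composing new option models during planning. We know of no earlier guarantee for a constant number of fixed options that serve all goals.

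A hopset (Cohen, 2000) is a set of shortcuts that lets nearly shortest paths use few edges. Read as point options, known hopsets give $n^{o(1)}$ passes with a nearly linear number of options. Their shortcuts can pass through a state in many directions, which prevents merging them directly into a few Markov options.

The closest precedent for a fixed $k$ is the design of virtual paths in communication networks (Kranakis et al., 1995; Gerstel et al., 1996). That work studies the trade-off between hops and congestion on chains, trees, meshes and other networks. The root-type trade-off on a chain comes from there. Our deterministic schedule within one lane and our nested-interval lower bound adapt its ideas. We add the reduction from arbitrary graphs to disjoint lanes with stretch $1+\delta$, and the analysis of randomized options.

In the terminology of Kogan and Parter (2022), Corollary 1 gives a *$B$-missing $(1+\delta)$-spanner* with only $n-1$ edges. They used missing spanners to preserve $p$ distances in weighted graphs within $1+\delta$ using $(n+p)n^{o(1)}$ edges. For fixed $\delta$, Elkin and Shabat (2023) improved this to $O(n\log\log n)+p\,n^{o(1)}$, with a smaller coefficient of $p$ than ours. For polynomially bounded lengths, Corollary 1 reduces the first term to $n-1$.

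Our proof uses several established tools: ball growing (Awerbuch, 1985), interconnection of sparse clusters (Elkin and Peleg, 2004; Thorup and Zwick, 2006), heavy edges (Sleator and Tarjan, 1983), and consistent shortest paths (Coppersmith and Elkin, 2006).

## 6. Conclusions

We studied how much planning a few options can hold. In reversible deterministic environments, one option guarantees at most a constant factor, two guarantee a cube root, and $k$ deterministic options guarantee a $k$-th root, up to a factor $n^{o(1)}$.

These results concern the power of options within VI. The factor $n^{o(1)}$ is large, we have run no experiments, and a single deterministic goal task can be solved directly by graph search. The exact exponent for three or more randomized options remains open, as does the extension to stochastic dynamics.

## A. Appendix: Lower Bounds

In this section we prove Theorem 1.

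The comb has a spine with vertices $0,1,\dots,H+1$. A tooth of $H$ edges hangs from each spine vertex and ends in a *tip*. *Column $x$* consists of spine vertex $x$ and its tooth. Fix the options and let $\ell=L_\epsilon\ge1$.

**Trips.** The *trip* $(a,z)$ is the execution of an optimal $\ell$-plan from spine vertex $a$ when the goal is the tip of column $z$. Let $W$ be the number of steps taken in excess of the distance, with $W=\infty$ if the goal is not reached.

At the start, $V^*\ge\gamma^{2H}>0.12$, so $\mathbb E[1-\gamma^W]<1/120$. By concavity,

$$1-\gamma^W\ge(1-\gamma^H)\frac{\min(W,H)}H\ge0.6\,\frac{\min(W,H)}H.$$

Therefore

$$\mathbb E\min(W,H)\le H/72. \tag{1}$$

Call the trip *successful* if $W<H$. This has probability at least $71/72$, and a successful trip visits no tip except the goal. From now on we cut each trajectory, and end its current call, on the first visit to any tip. Until then an option behaves identically in all the tasks considered.

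**Stopping mass.** Let $q_o(x)$ be the probability that a call of option $o$, having just stepped onto spine vertex $x$, ends in column $x$. This is well defined because options are Markov. For a deterministic option it is $0$ or $1$. Write $q_o(I)=\sum_{x\in I}q_o(x)$.

Let $A$ be the set of spine vertices onto which one call of $o$ steps. By the Markov property at the first step onto $x$,

$$\Pr(x\in A)\,q_o(x)=\Pr(x\in A\text{ and the call ends in column }x). \tag{2}$$

Summing over $x$ gives $\mathbb E\,q_o(A)\le1$, wherever the call starts. Hence, on any trip,

$$\mathbb E\sum_{\text{option calls}}q_o(A)\le\ell. \tag{3}$$

The first lemma finds an interval in which two options rarely stop.

**Lemma 1.** *Let $0<\eta\le1$, and let $m$ be an integer with $1\le m\le\eta H/(20\ell)$. There are an interval $J\subseteq\{1,\dots,H\}$ of $m$ columns and two distinct options that each have $q_o(J)\le\eta$.*

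*Proof.* Place $\lfloor H/m\rfloor$ disjoint blocks of $m$ consecutive columns in $\{1,\dots,H\}$. They cover at least $0.95H$ columns. A column $x$ in block $J$ is *right-served* if some option has $q_o(J)\le\eta$ and moves from spine vertex $x$ to $x+1$ with probability above $1/2$. Let $U$ be the set of covered columns that are not right-served.

Consider the trip $(0,H+1)$. Call a block $J$ *bad* if either of the following holds:

- it contains the rightmost column visited by some call;
- a call of an option with $q_o(J)>\eta$ steps onto all its spine vertices.

By (3), the expected number of bad blocks is at most $\ell+\ell/\eta\le2\ell/\eta$.

For $x\in U$, let $E_x$ be the event that the step after the first visit to spine vertex $x$ is taken by an option that moves right there with probability at most $1/2$.

Suppose that the trip is successful and the block $J$ containing $x$ is not bad. The first call to enter $J$ comes from the left and continues beyond $J$. It is therefore an option call, it has $q_o(J)\le\eta$, and it takes the step after the first visit to $x$. Since $x\in U$, the event $E_x$ occurs. Taking expectations,

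$$|U|\le\sum_{x\in U}\Pr(E_x)+\frac{2m\ell}{\eta}+\frac H{72}.$$

The event $E_x$ is determined before the step is drawn. Given $E_x$, that step moves away from the goal with probability at least $1/2$. At most $\min(W,H)$ of these steps move away from the goal, so (1) gives $\sum_x\Pr(E_x)\le H/36$. Thus

$$|U|\le H/36+H/10+H/72<0.15H.$$

By the trip $(H+1,0)$, the same bound holds for columns that are not left-served. Some covered column is therefore served in both directions. One option cannot move both ways with probability above $1/2$, so the two serving options are distinct. ∎

The second lemma adds one more option, at the cost of shrinking the interval.

**Lemma 2.** *Let $I\subseteq\{1,\dots,H\}$ be an interval, and let $\mathcal D$ be a set of options that each have $q_o(I)\le1/(4\ell)$. Let $0<\eta\le1$, and let $m$ be an integer with $1\le m\le\eta|I|/(20\ell)$. There are an interval $J\subseteq I$ of $m$ columns and an option $o\notin\mathcal D$ with $q_o(J)\le\eta$.*

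*Proof.* Let $z$ be a middle column of $I$. On each side of $z$ within $I$, place $h=\lfloor(|I|-2)/(2m)\rfloor$ disjoint blocks of $m$ consecutive columns. Then $h\ge10\ell/\eta-2>3\ell/\eta$.

Consider the trip $(0,z)$. By (2), a call of $o\in\mathcal D$ ends in a column of $I$ other than its starting column with probability at most $1/(4\ell)$. So with probability at least $1-1/72-1/4>1/2$, the trip is successful and has no such call. Assume this event.

Take the last call that starts outside $I$, together with all later calls. They all end in $I$, so those that change column are not in $\mathcal D$. Together they carry the agent from outside $I$ to column $z$, past the $h$ blocks on one side.

At most $\ell$ of these blocks contain the end of a call. Each of the others lies strictly between the starting and ending columns of one of these calls. That call belongs to an option outside $\mathcal D$, and it steps onto every spine vertex of the block.

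If the lemma failed, each such block would contribute more than $\eta$ to the sum in (3). This would give $\ell\ge(h-\ell)\eta/2$, and so $h\le3\ell/\eta$, a contradiction. ∎

*Proof of Theorem 1.* For arbitrary options set $\eta=1/(4\ell)$. For deterministic options set $\eta=1/2$, in which case $q_o(J)\le\eta$ means $q_o(J)=0$. In both cases, $q_o(J)\le\eta$ implies the hypothesis on $o$ in Lemma 2. Let $r=20\ell/\eta$, and suppose that $H\ge20\ell\,r^{k-1}$.

If $k=1$, Lemma 1 with both parameters equal to $1$ produces two distinct options, which is impossible.

If $k\ge2$, Lemma 1 gives an interval of $20\ell\,r^{k-2}$ columns on which two options have stopping mass at most $\eta$. Apply Lemma 2 a further $k-2$ times, shrinking the interval by a factor $r$ each time. We obtain $20\ell$ columns on which all $k$ options have mass at most $\eta$. A last application, with both parameters equal to $1$, produces a $(k+1)$-st option, which is again impossible.

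Hence $H<20\ell\,r^{k-1}$. With $r=40\ell$ this gives $H<(40\ell)^k$. With $r=80\ell^2$ it gives $H<(20\ell)^{2k-1}$. ∎

## B. Appendix: LANES

In this section we prove Theorem 3. Logarithms are to base two.

Break ties among shortest paths by an infinitesimal lexicographic perturbation of the edge lengths, and call the resulting paths *canonical*. A subpath of a canonical path is canonical. Hence two canonical paths that meet do so in one common subpath.

Let $\lambda=\lceil\log n\rceil+1$, $Y=\lceil204\lambda/\delta\rceil$ and $\mu=\sqrt{\log n\log Y}$. We must achieve $B=2^{O(\mu)}$. If $Y\ge n$, single-vertex lanes suffice, so assume $Y<n$. Set

$$\kappa=\Big\lceil\sqrt{\log n/\log Y}\Big\rceil,\qquad \Delta=\lceil n^{1/\kappa}\rceil,\qquad K=Y^{2\kappa},\qquad \rho_i=Y^{i-\kappa}.$$

Then $\kappa\le\lambda$, and both $\Delta$ and $K$ are $2^{O(\mu)}$.

*Stage $j$* consists of the *levels* $i$ with $j\kappa\le i<(j+1)\kappa$. Put $D_j=\rho_{(j+1)\kappa}=Y^{j\kappa}$. We use stages $0,\dots,\bar\jmath$, where $\bar\jmath$ is least with $D_{\bar\jmath+1}\ge n^{c+1}$. Thus $\bar\jmath\le(c+1)\kappa$.

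### B.1. Hubs

A vertex $v$ is *$i$-flat* if $|\mathrm{Ball}(v,\rho_{i+1})|\le\Delta\,|\mathrm{Ball}(v,\rho_i)|$. Every vertex is flat at some level of every stage, since otherwise a ball would contain more than $\Delta^\kappa\ge n$ vertices.

The *hubs of level $i$* are a maximal set of $i$-flat vertices at pairwise distance greater than $2\rho_i$. Hubs of different levels are distinct objects, even if they lie at the same vertex. By maximality, for each vertex $v$ and stage $j$ we can fix a hub $h_j(v)$, of some level $i$ in that stage, with $d(v,h_j(v))\le2\rho_i$.

**Lemma 3.** *A ball of radius $\rho_{i+1}/3$ contains at most $\Delta$ hubs of level $i$.*

*Proof.* Among these hubs, let $a$ minimize $|\mathrm{Ball}(a,\rho_i)|$. Their balls of radius $\rho_i$ are disjoint and lie inside $\mathrm{Ball}(a,\rho_{i+1})$. That ball has at most $\Delta\,|\mathrm{Ball}(a,\rho_i)|$ vertices. ∎

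Define an auxiliary graph $\Gamma_j$ whose nodes are the vertices of $G$ and the hubs of stage $j$. It has three kinds of *links*:

- each edge of $G$, with cost equal to its length;
- a *spoke* from each $v$ to $h_j(v)$, with cost $4\rho_i$, where $i$ is the level of that hub;
- a *highway* between any two level-$i$ hubs at distance at most $\rho_{i+1}/8$, with cost equal to their distance.

Every link costs at least the distance in $G$ between its ends.

**Lemma 4.** *Suppose $D_j\le D\le D_{j+1}$ and $d(s,t)\le D$. Then $\Gamma_j$ has a walk from $s$ to $t$ with at most $K$ links and cost at most $d(s,t)+\delta D$.*

*Proof.* Follow the canonical path $P$ from $s$ to $t$. At the current vertex $v$, let $i$ be the level of $h_j(v)$. Let $v'$ be the last vertex of $P$ that is within $\rho_{i+1}/16$ of $v$ and whose hub also has level $i$. Possibly $v'=v$. Make the *jump*

$$v\to h_j(v)\to h_j(v')\to v'.$$

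The two hubs are equal or joined by a highway, because $\rho_{i+1}/16+4\rho_i\le\rho_{i+1}/8$. The jump costs at most $d(v,v')+12\rho_i$. If $v'\ne t$, take the next edge of $P$ and repeat.

The starting vertices of level-$i$ jumps are more than $\rho_{i+1}/16$ apart on $P$. Since $\rho_{i+1}\le D$, there are at most $17D/\rho_{i+1}$ of them. Over the $\kappa$ levels, the excess cost is at most $204\kappa D/Y\le\delta D$. The number of links is at most

$$4\kappa\cdot17D_{j+1}/\rho_{j\kappa+1}=68\kappa Y^{2\kappa-1}\le K.\qquad∎$$

### B.2. Roads

There are too many spokes to give each its own road, so we select a few.

Let $a$ be a hub of level $i$ in stage $j+1$, and let $U_a=\{v:h_{j+1}(v)=a\}$. Add a surcharge of $\rho_i/K$ to every link of $\Gamma_j$. Take a shortest-path tree for these costs, rooted at the vertex underlying $a$, and keep only the paths from $U_a$ to the root. Call the result $T_a$.

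Lemma 4 applies with $D=2\rho_i$. So each of these paths has surcharged cost at most $2\rho_i(1+\delta)+\rho_i\le4\rho_i$. Consequently,

$$\text{each path from $U_a$ to the root has cost at most }4\rho_i\text{ and at most }4K\text{ links.} \tag{4}$$

At each non-leaf node of $T_a$, choose one child whose subtree contains the most members of $U_a$. The link to that child is *heavy*, and all other links are *light*. Going up a light link at least doubles the number of members below. So a path from $U_a$ to the root has at most $\lambda$ light links. Each node meets at most two heavy links of $T_a$.

For every highway, and for every spoke that is heavy in some tree, we create a *road*: the canonical path between its ends. We charge the road to a hub at one end of the link, and give it that hub's level. A level-$i$ road has length at most $\rho_{i+1}/8$.

**Lemma 5.** *Each hub is charged with at most $3\kappa\Delta$ roads.*

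*Proof.* A hub $x$ of stage $j$ meets at most $\Delta$ highways, by Lemma 3. If $x$ lies in $T_a$ and $a$ has level $i$, then $d(x,a)\le4\rho_i\le\rho_{i+1}/3$ by (4). By Lemma 3 again, $x$ lies in at most $\Delta$ trees for each level of stage $j+1$. Each tree contributes at most two heavy spokes at $x$. The total is at most $\Delta+2\kappa\Delta$. ∎

**Lemma 6.** *Any $s$ and $t$ are joined by a walk of length at most $(1+\delta)d(s,t)$ made of $2^{O(\mu)}$ roads and edges.*

*Proof.* Let $\sigma_0=1$ and $\sigma_{j+1}=4K+\lambda\sigma_j$. We claim that each link of $\Gamma_j$ can be replaced by a walk in $G$, no longer than its cost, made of at most $\sigma_j$ roads and edges.

An edge, a highway or a heavy spoke needs one piece. A spoke of stage $0$ needs none, because $2\rho_i<1$ and so its ends lie at the same vertex.

For a spoke of stage $j+1$ from $v$ to $a$, use the path from $v$ to the root of $T_a$. By (4), this path costs no more than the spoke and has at most $4K$ links. Its heavy links need one piece each. Its at most $\lambda$ light links need at most $\sigma_j$ each, by induction. This proves the claim.

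For $s\ne t$, apply Lemma 4 with $D=d(s,t)$ in a suitable stage, and replace every link. The number of pieces is at most

$$K\sigma_{\bar\jmath}\le4K^2(\bar\jmath+1)\lambda^{\bar\jmath}.$$

This is $2^{O(\mu)}$, since $\lambda^{\bar\jmath}\le Y^{(c+1)\kappa}$. ∎

### B.3. From Roads to Lanes

*Proof of Theorem 3.* List the roads in order of nonincreasing level. Each vertex is *owned* by the first road that contains it. A lane is a maximal subpath of a road consisting of vertices that the road owns. Each unowned vertex is a lane by itself.

Fix a road $P$ of level $i$. If a road of level $i'\ge i$ meets $P$, then the hub charged with it is within $\rho_{i'+1}/8+\rho_{i+1}/8\le\rho_{i'+1}/3$ of the first vertex of $P$. There are $(\bar\jmath+1)\kappa$ levels. By Lemmas 3 and 5, $P$ therefore meets at most

$$N=3(\bar\jmath+1)\kappa^2\Delta^2=2^{O(\mu)}$$

roads listed no later than itself.

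Each of these roads meets $P$ in one common subpath. Remove the at most $2N$ edges on which $P$ enters or leaves these subpaths. Within any remaining fragment, all vertices lie on the same subset of these roads. They therefore have the same owner, and the fragment is a subpath of that owner. So it lies in one lane.

Thus each road splits into at most $4N+1$ edges and lane subpaths. Together with Lemma 6, this gives $B=2^{O(\mu)}$. The construction uses only polynomially many shortest-path computations and greedy selections. ∎

## C. Appendix: LANE-OPTIONS

In this section we prove Theorem 4. Implicit constants may depend on $\epsilon$, and we may assume $\epsilon\le1/3$. Set

$$R=\lceil H\ln(1/\epsilon)\rceil,\qquad \delta=\frac{\epsilon}{4(1+\ln(1/\epsilon))}.$$

Then $\delta R\le\epsilon H/4$. A state farther than $R$ from the goal has $V^*<\epsilon$ and has converged from the start. In particular, $L_\epsilon\le R$ for every option set. Take a $(\delta,B)$-lane system from Theorem 3.

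We first reduce the problem to travel within one lane.

**Lemma 7.** *Suppose that, with no goal present, the agent can move from any position $x$ of a lane to any position $y$ of it using at most $|x-y|+\alpha$ steps and at most $|x-y|/w+\varphi$ calls, both in expectation. If $B\alpha\le\epsilon H/4$, then $L_\epsilon=O(H/w+B(\varphi+1))$.*

*Proof.* Let $1\le d=d(s,g)\le R$. Follow the walk of Definition 4 from $s$ to $g$, piece by piece. Let $T\ge d$ be the total number of steps and $C$ the total number of calls. Then

$$\mathbb E[T-d]\le\delta R+B\alpha\le\epsilon H/2,\qquad \mathbb E\,C\le\bar C:=2R/w+B(\varphi+1).$$

In $M_g$ the same strategy enters the goal no later. Truncate it after $\ell=\lceil4\bar C/\epsilon\rceil$ calls. Using $1-\gamma^t\le t/H$ for integers $t\ge0$, and Markov's inequality,

$$V^*(s)-V_\ell(s)\le\frac{\mathbb E[T-d]}H+\Pr(C>\ell)\le\frac{3\epsilon}4.\qquad∎$$

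Both versions of the algorithm finish each lane subpath in the same way.

**Lemma 8.** *From a position $x$ with $y-b^{k-1}<x\le y$, the agent can reach $y$ in at most $(k-1)b$ calls, moving only forward.*

*Proof.* For $j=k-2,\dots,1$, call the $j$-th fine option as long as the next multiple of $b^j$ is at most $y$. This reduces the remaining distance from less than $b^{j+1}$ to less than $b^j$ in at most $b$ calls. Finish with fewer than $b$ primitive moves. ∎

*Proof of Theorem 4.1.* The construction is polynomial by Theorem 3. Let $Q(x)$ be the backup value of a forward option at position $x$. It equals $1$ if position $x+1$ is the goal, and otherwise

$$Q(x)=\gamma\big[\beta(x+1)V_\ell(x+1)+(1-\beta(x+1))Q(x+1)\big].$$

Since $\beta=1$ at the last position, one scan of each lane computes all these values. The backward option is symmetric. ∎

*Proof of Theorem 4.2.* Set $b=\lceil H^{1/k}\rceil$ and $w=\lceil\epsilon H/(8Bb)\rceil$, so that $w\le b^{k-1}$.

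To travel from $x$ to $y$, use a coarse option to reach the largest multiple of $w$ that is at most $y$, and then apply Lemma 8. This meets the hypothesis of Lemma 7 with $\alpha=2(w-1)$ and $\varphi=2+(k-1)b$. We have $B\alpha\le\epsilon H/4$ and $H/w=O(Bb)$. Hence $L_\epsilon=O(kBH^{1/k})$. ∎

*Proof of Theorem 4.3.* Set

$$b=\lceil H^{1/(k+1)}\rceil,\qquad u=\Big\lfloor\frac{\epsilon H}{32Bb^2}\Big\rfloor,\qquad w=b\max(u,1).$$

If $u=0$, then $b\le2H^{1/3}$ gives $H=O(B^3)$, and the bound $L_\epsilon\le R$ suffices. So assume $u\ge1$. Then $w=bu$, $u\le b^{k-1}$ and $H/w=O(Bb)$.

To travel from $x$ to $y$, let $Z$ be the set of lane positions in $(y-u,y]$. Whenever the agent must choose a call outside $Z$, it calls the coarse option that points toward $Z$. Once it is in $Z$ between calls, it applies Lemma 8.

*Number of attempts.* The agent first enters $Z$ within $|x-y|$ steps. Each entry begins an *attempt*, which succeeds if the current call ends before leaving $Z$. To fail, the call must survive $u$ termination tests. (If $Z$ has fewer than $u$ positions, it contains position $0$ and the attempt surely succeeds.) So each attempt succeeds with probability at least

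$$1-(1-1/w)^u\ge1-e^{-1/b}\ge\frac1{2b},$$

and the expected number of attempts is at most $2b$.

*Number of steps.* In a failed attempt the agent crosses $Z$, overshoots by at most $w$ steps in expectation, and returns the same distance. This takes at most $u+2w\le3w$ steps in expectation. The successful attempt and Lemma 8 take at most $2u$ steps together. The expected total is therefore at most $|x-y|+8bw$.

*Number of calls.* A coarse call ends either through its termination test or at the end of the lane. By Wald's identity, the tests end at most $|x-y|/w+8b$ calls in expectation. The end of the lane stops at most one call per attempt. Adding the calls of Lemma 8, the expected total is at most $|x-y|/w+(k+9)b$.

Lemma 7 now applies with $\alpha=8bw$ and $\varphi=(k+9)b$, because $B\alpha=8Bb^2u\le\epsilon H/4$. It gives $L_\epsilon=O(kBH^{1/(k+1)})$. ∎
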